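# A Short Coupling Proof of Efficiency for Plug-in Measures of Conditional Dependence, under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

The edges of a nonparametric graphical model can be weighted by the covariance or the correlation of regression residuals. Xiang & Simon (2020) state that plug-in estimators of both weights are asymptotically linear and efficient when the regression estimators lie in Donsker classes and have mean squared error $o_p(n^{-1/2})$. The usual proof of such results rests on a permanence theorem for products of Donsker classes. We replace that theorem by an elementary argument that resamples and sorts.

Read literally, the statement is false, and we give counterexamples. Under the natural moment and nondegeneracy conditions, we prove all of its conclusions when (1) the residuals satisfy a conditional tail bound and (2) large regression errors contribute negligibly at the sample points. For the covariance, (2) is also necessary given (1). We prove the same conclusions, without (1) or (2), when the Donsker condition is read as also covering the fitted residual products.

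## 1. Introduction

Graphical models describe which features remain associated after adjustment for all the others. For Gaussian data, the partial correlation measures this association. More generally, one can regress two features $Y$ and $Z$ on the remaining features $X$ by a flexible method, and report the covariance or correlation of the residuals. The main results of Xiang & Simon (2020), their Theorems 1 and 2, say that these estimators are efficient without debiasing or sample splitting.

However, fitting and evaluating the regressions on the same data creates a difficulty. The Donsker assumption controls averages of the regression errors. The estimators involve averages of their *products*, with each other and with the noise. The usual proof crosses this gap with a permanence theorem, whose own proof uses Gaussian multipliers and Gaussian comparison inequalities. Its standard corollary for products requires bounded variables.

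In this note we cross the gap directly. For each observation in turn, we redraw the fitted function given all the other observations. We sort the two fits by their values at that observation and keep one according to a coin toss. This preserves the law of the fit, and it bounds a nonlinear average by a linear one. The only fact we import from empirical process theory is the textbook characterization of the Donsker property itself.

The hypotheses need a correction. If the Donsker condition concerns only the regression estimators, both theorems are false (Section 5), so no proof of that literal reading exists. We prove the full conclusions under either of two repairs. The first adds a conditional tail bound on the residuals and a condition on large regression errors. It covers bounded data with uniformly bounded fits, and it also allows Gaussian noise and unbounded fits. The second extends the Donsker condition to the fitted residual products, which is what the usual proof needs.

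## 2. Related Work

Earlier analyses take one of two routes. The first obtains independence between the fit and the noise. Newey & Robins (2018) use cross-fitting for the expected conditional covariance, and Tang et al. (2026) use it for the residual correlation under Gaussian noise. Shah & Peters (2020) exploit conditional independence under the null hypothesis, and use an auxiliary sample under alternatives. These arguments do not cover the full-sample estimator at a general distribution.

The second route restricts the complexity of the fit, and it is closest to ours. Kennedy (2022) reviews it and records the influence function and second-order remainder of the expected conditional covariance. Williamson et al. (2021) treat related plug-in estimators, assuming that the estimated influence function lies in a Donsker class. One passes from the regressions to the influence function by Theorem 2.10.6 of van der Vaart & Wellner (1996), or its version in van der Vaart (2000, Example 19.20). This is the proof against which we compare. We have not had access to the supplement of Xiang & Simon (2020).

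Our argument has classical sources. Lemma 1 merges symmetrization and the contraction principle (Ledoux & Talagrand, 1991) into one coupling. It treats one coordinate at a time, as in Meir & Zhang (2003) and Maurer (2016). Its replace-one identity is familiar from algorithmic stability (Bousquet & Elisseeff, 2002), and couplings also take the place of suprema in Liu (2025). The slicing in Lemma 2, and our tail condition, come from the $L_{2,1}$ multiplier inequality (Ledoux & Talagrand, 1986; van der Vaart & Wellner, 1996, Section 2.9). The algebraic decomposition and the efficiency calculation are standard. Our contribution is the short direct route through these ideas, together with the corrected statements.

## 3. The Dependence Measures

Let $O=(Y,Z,X)\sim P$, where $Y$ and $Z$ are real and square-integrable and $X$ is a Euclidean vector. We observe i.i.d. copies $O_1,\dots,O_n$. Write $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$. Let $\mathbb P_n$ be the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $|\cdot|$ the Euclidean norm.

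Define the regression function, the residual and its covariance matrix by

$$
\mu(X)=\mathrm E[(Y,Z)^\top\mid X],\qquad e=(e_Y,e_Z)^\top=(Y,Z)^\top-\mu(X),\qquad \Sigma=P(ee^\top).
$$

The *expected conditional covariance* and its *scaled* version are

$$
\Psi_1=\Sigma_{YZ},\qquad \Psi_3=\frac{\Sigma_{YZ}}{\sqrt{\Sigma_{YY}\Sigma_{ZZ}}}.
$$

We keep the numbering of Xiang & Simon (2020). Their remaining measure $\Psi_2$ needs a different, one-step estimator and is not treated here.

Efficiency has its usual nonparametric meaning. It is relative to the paths $dP_t=(1+ts)\,dP$ with $s$ bounded and $Ps=0$. These scores are dense in the space $L_2^0(P)$ of square-integrable functions with mean zero.

## 4. Estimating the Measures

Given an estimator $\hat\mu=(\hat\mu_Y,\hat\mu_Z)^\top$, put

$$
\Delta=\hat\mu-\mu,\qquad \hat e=e-\Delta(X),\qquad \hat\Sigma=\mathbb P_n(\hat e\hat e^\top).
$$

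The plug-in estimators $\hat\Psi_1$ and $\hat\Psi_3$ are obtained by replacing $\Sigma$ with $\hat\Sigma$. The first assumption is that of Xiang & Simon (2020).

**Assumption 1.** *The estimators $\hat\mu_Y$ and $\hat\mu_Z$ lie in fixed $P$-Donsker classes, and $\|\Delta_Y\|^2+\|\Delta_Z\|^2=o_p(n^{-1/2})$.*

**Assumption 2.** *There is a random variable $W\ge0$ such that, for every $t\ge 0$,*

$$
\Pr(|e|>t\mid X)\le \Pr(W>t)\ \text{ a.s.},\qquad\text{and}\qquad J:=\int_0^\infty\sqrt{\Pr(W>t)}\,dt<\infty .
$$

By Markov's inequality, Assumption 2 holds if $\mathrm E[|e|^{2+\kappa}\mid X]$ is bounded for some $\kappa>0$.

Fix any $M>0$, and record the contribution of large regression errors by

$$
\Gamma_n=\mathbb P_n\big[\Delta\Delta^\top\,1\{|\Delta|>M\}\big].
$$

**Proposition 1.** *Under Assumptions 1 and 2,*

$$
\hat\Sigma=\mathbb P_n(ee^\top)+\Gamma_n+o_p(n^{-1/2}). \tag{1}
$$

*Under Assumption 1 alone, (1) holds after subtracting $\mathbb P_n(r\Delta^\top+\Delta r^\top)$ from its right side, where $r=e1\{|e|>M\}-\mathrm E[e1\{|e|>M\}\mid X]$.*

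Thus only large errors and large residuals can spoil the published expansion. We begin with the covariance.

**Theorem 1.** *Suppose Assumption 1 holds and $P(e_Y^2e_Z^2)<\infty$. Suppose also that either*

*(a) Assumption 2 holds and $(\Gamma_n)_{YZ}=o_p(n^{-1/2})$; or*

*(b) the function $\hat e_Y\hat e_Z$ lies in a fixed $P$-Donsker class.*

*Then*

$$
\hat\Psi_1-\Psi_1=\mathbb P_nD^{(1)}+o_p(n^{-1/2}),\qquad D^{(1)}=e_Ye_Z-\Psi_1 . \tag{2}
$$

*The estimator is $\sqrt n$-consistent and nonparametrically efficient, and $\sqrt n(\hat\Psi_1-\Psi_1)\to_d N(0,\|D^{(1)}\|^2)$. Conversely, under Assumptions 1 and 2, (2) implies $(\Gamma_n)_{YZ}=o_p(n^{-1/2})$.*

The scaled measure uses all three entries of $\hat\Sigma$.

**Theorem 2.** *Suppose Assumption 1 holds, $P|e|^4<\infty$, and $\Sigma_{YY},\Sigma_{ZZ}>0$. Suppose also that either*

*(a) Assumption 2 holds and $\Gamma_n=o_p(n^{-1/2})$; or*

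*(b) the entries of $\hat e\hat e^\top$ lie in fixed $P$-Donsker classes.*

*Then $\hat\Psi_3-\Psi_3=\mathbb P_nD^{(3)}+o_p(n^{-1/2})$, where*

$$
D^{(3)}=\frac{e_Ye_Z}{\sqrt{\Sigma_{YY}\Sigma_{ZZ}}}-\Psi_3\left[\frac{e_Y^2}{2\Sigma_{YY}}+\frac{e_Z^2}{2\Sigma_{ZZ}}\right].
$$

*The estimator is $\sqrt n$-consistent and nonparametrically efficient, and $\sqrt n(\hat\Psi_3-\Psi_3)\to_d N(0,\|D^{(3)}\|^2)$.*

The moment conditions say that the residual products being averaged have finite variance. They are implicit in the original statements and their delta-method argument. Complete proofs are in the Supplementary Material below.

### 4.1. The Condition on Large Errors

The condition $\Gamma_n=o_p(n^{-1/2})$ plainly holds if the in-sample error $\mathbb P_n|\Delta|^2$ is $o_p(n^{-1/2})$.

Under Assumptions 1 and 2 it also holds if merely $\max_i|\Delta(X_i)|=O_p(1)$. Indeed, (1) shows that changing $M$ changes $\Gamma_n$ by $o_p(n^{-1/2})$, and for large $M$ we have $\Gamma_n=0$ with probability as close to one as we like. In particular, for bounded $Y,Z$ and uniformly bounded fits, Assumption 1 implies (a) in both theorems.

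## 5. Counterexamples

We now show that Assumption 1 is not enough, and that neither part of Theorem 1(a) can simply be dropped.

Let $X$ be uniform on $(0,1)$, and let $\xi,\zeta$ be fair signs, all independent. Let $m=\min_iX_i$, attained at index $I$, so that $nm$ converges in law to a standard exponential. Consider the class

$$
\mathcal H=\{c\,1_{\{u\}}:\ 0<u<1,\ 0\le c\le u^{-2/5}\}.
$$

Its members vanish almost everywhere, and almost surely

$$
\sup_{f\in\mathcal H}|\mathbb G_nf|=n^{-1/2}m^{-2/5}=O_p(n^{-1/10}).
$$

So $\mathcal H$ is Donsker, with limit zero. In both examples $\mu=0$ and the fits lie in $\mathcal H$. Assumption 1 therefore holds, with mean squared error exactly zero.

**Example 1 (a large regression error).** Take $Y=\xi$, $Z=\zeta$ and $\hat\mu_Y=\hat\mu_Z=m^{-2/5}1_{\{m\}}$. The data are bounded, Assumption 2 holds, and $\Psi_1=\Psi_3=0$. Yet

$$
\hat\Psi_1-\mathbb P_n(YZ)=n^{-1}\big[m^{-4/5}-(\xi_I+\zeta_I)m^{-2/5}\big]
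$$

has exact order $n^{-1/5}$. The same calculation shows that $\hat\Sigma_{YY}$ and $\hat\Sigma_{ZZ}$ tend to $1$. Hence $\sqrt n\,\hat\Psi_1$ and $\sqrt n\,\hat\Psi_3$ both diverge in probability.

**Example 2 (a large residual).** Take $Y=\xi X^{-2/5}$, $Z=\zeta$, $\hat\mu_Y=0$ and $\hat\mu_Z=m^{-1/5}1_{\{m\}}$. Here $\Psi_1=0$, $P(e_Y^2e_Z^2)=5$ and $\Gamma_n=O_p(n^{-3/5})$. Yet

$$
\hat\Psi_1-\mathbb P_n(YZ)=-n^{-1}\xi_I\,m^{-3/5}
$$

has exact order $n^{-2/5}$, so $\hat\Psi_1$ is not $\sqrt n$-consistent.

These fits are artificial. Their role is to show that every correct proof must use something beyond Assumption 1.

## 6. Discussion

The usual proof is brief on the page because its main step is a citation. Here that step is proved, by two short lemmas. They use no covering numbers, Gaussian comparison or permanence theorem for products, and they take no symmetrization, contraction or multiplier inequality as input.

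The simplification comes from asking for less. The theorems concern a single fitted function, so we never show that a class of products is Donsker. Since the lemmas allow a random Lipschitz constant, one argument handles both the squared errors and the unbounded noise.

## Supplementary Material

A *random function* means $f_\theta$, where $\theta$ is a Euclidean random vector (the data and any random seed) and $(\theta,x)\mapsto f_\theta(x)$ is Borel. Laws and conditional laws of random functions refer to $\theta$. We enlarge the probability space when needed.

### A. The Donsker Property

We use the following part of the standard characterization of Donsker classes (van der Vaart & Wellner, 1996, Lemma 2.3.11 and Corollary 2.3.12). If $\mathcal F$ is $P$-Donsker, then $\{f-Pf:f\in\mathcal F\}$ is totally bounded in $L_2(P)$, and

$$
\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ \mathrm E^*\sup_{f,g\in\mathcal F,\ \|f-g\|\le\delta}|\mathbb G_k(f-g)|=0. \tag{3}
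$$

Here $\mathrm E^*$ is outer expectation, the least expectation of a measurable majorant. This statement says nothing about products, and it holds in both counterexamples.

Shifting a Donsker class by one square-integrable function, or adjoining $0$, leaves it Donsker. So assume $0\in\mathcal F$, and put $\mathcal F_\delta=\{f\in\mathcal F:\|f\|\le\delta\}$. For each $\gamma>0$ there are $\delta\in(0,\gamma]$ and $C<\infty$ such that

$$
R(k):=\mathrm E^*\sup_{f\in\mathcal F_\delta}\Big|\sum_{i=1}^k\{f(X_i)-Pf\}\Big|\le C+\gamma\sqrt k\qquad\text{for all }k\ge0. \tag{4}
$$

Indeed, (3) gives $R(k)\le\gamma\sqrt k$ for $k\ge k_0$. For any $k$, we then have $R(k)\le R(k+k_0)+R(k_0)\le\gamma\sqrt k+2\gamma\sqrt{k_0}$. The case $k=1$ shows that $\mathcal F_\delta$ has an integrable envelope.

### B. Two Lemmas

Let $\ell(o,u)$ be measurable, with $u$ real and $\ell(o,0)=0$. For $o=(y,z,x)$, write $\ell_f(o)=\ell(o,f(x))$.

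**Lemma 1.** *Let $(O_i,W_i)$, $i\le n$, be i.i.d., with $\ell(O_i,\cdot)$ being $W_i$-Lipschitz. Let $f$ be a random function, depending on the sample in any way, with $|f|\le F$ for a fixed $F$ such that $\mathrm E[W_1F(X_1)]<\infty$. Then there are independent fair signs $\sigma_1,\dots,\sigma_n$, independent of $(O_i,W_i)_{i\le n}$, and a random function $g$ with the same law as $f$, such that*

$$
\mathrm E\sum_{i=1}^n\{\ell_f(O_i)-P\ell_f\}\ \le\ \mathrm E\sum_{i=1}^n 2\sigma_iW_i\,g(X_i).
$$

*Proof.* We replace the summands on the left by those on the right, one at a time. Each step changes the random function, but preserves its law and does not decrease the expected sum.

Suppose the first $i-1$ summands have been replaced, and call the current function $f$. Let $U$ consist of $(O_j,W_j)_{j\ne i}$ and $\sigma_1,\dots,\sigma_{i-1}$. Every summand except the $i$th is a function of $(f,U)$.

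*Resample.* Using fresh randomness, draw $f'$ from the conditional law of $f$ given $U$. Then $(f',U)$ has the law of $(f,U)$. Also, $f'$ is independent of $O_i$, because $U$ is. Hence $\mathrm E\,\ell_{f'}(O_i)=\mathrm E\,P\ell_f$, and

$$
\mathrm E\{\ell_f(O_i)-P\ell_f\}=\mathrm E\{\ell_f(O_i)-\ell_{f'}(O_i)\}\le\mathrm E\big[W_i\,|f(X_i)-f'(X_i)|\big]. \tag{5}
$$

*Sort.* Label the two functions $f^+$ and $f^-$ so that $f^+(X_i)\ge f^-(X_i)$, taking $f^+=f$ in a tie. Toss a fresh fair sign $\sigma_i$, and set $g=f^{\sigma_i}$. Averaging over $\sigma_i$ shows that the right side of (5) equals $\mathrm E[2\sigma_iW_ig(X_i)]$.

Given everything drawn before $\sigma_i$, the function $g$ is $f$ or $f'$ with probability $1/2$ each. So $(g,U)$ has the law of $(f,U)$, and the other summands keep their expectations. Continue with $g$ in place of $f$. ∎

**Lemma 2.** *Let $\hat f_n$ be random functions in a fixed Donsker class $\mathcal F$, with $\|\hat f_n\|=o_p(1)$. Let $\ell(o,\cdot)$ be $L(o)$-Lipschitz, where $L(O)$ satisfies Assumption 2 in place of $|e|$. Then $\mathbb G_n\ell_{\hat f_n}=o_p(1)$.*

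*Proof.* The conditional quantile coupling gives copies $W_i\ge L(O_i)$ of $W$, with $W_i$ independent of $X_i$ and the pairs $(O_i,W_i)$ i.i.d. Explicitly, $W_i$ is the $V_i$-quantile of $W$, where $V_i$ is the randomized probability transform of $L(O_i)$ given $X_i$.

Minkowski's inequality applied to $W=\int_0^\infty1\{W>t\}\,dt$ gives $\mathrm EW^2\le J^2$. Since this is finite, $\mathrm E\max_{i\le n}W_i=o(\sqrt n)$.

Fix $\gamma>0$, and take $\delta$ and $C$ from (4). Let $f=\hat f_n$ if $\|\hat f_n\|\le\delta$ and $\mathbb G_n\ell_{\hat f_n}>0$, and let $f=0$ otherwise. Then $f\in\mathcal F_\delta$ and $\mathbb G_n\ell_f\ge0$. Lemma 1 applies, because $\mathcal F_\delta$ has an integrable envelope and $W_i$ is independent of $X_i$. It yields signs $\sigma_i$ and a random function $g\in\mathcal F_\delta$.

Put $\bar g=g-Pg$ and $S_t^\pm=\{i:\sigma_i=\pm1,\ W_i>t\}$. Slicing the weights gives

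$$
\sum_i\sigma_iW_ig(X_i)=Pg\sum_i\sigma_iW_i+\int_0^{\max_iW_i}\Big\{\sum_{i\in S_t^+}\bar g(X_i)-\sum_{i\in S_t^-}\bar g(X_i)\Big\}\,dt .
$$

Since $|Pg|\le\delta\le\gamma$, the first term has expectation at most $\gamma J\sqrt n$.

For the second term, condition on the signs and weights, which are independent of $(X_1,\dots,X_n)$. Each $S_t^\pm$ then indexes an i.i.d. sample. By (4), the corresponding sum has conditional expected absolute value at most $C+\gamma|S_t^\pm|^{1/2}$, however $g$ was chosen. By Jensen's inequality, $\mathrm E|S_t^\pm|^{1/2}\le\sqrt{n\Pr(W>t)}$. Therefore

$$
\mathrm E\sum_i\sigma_iW_ig(X_i)\le 3\gamma J\sqrt n+2C\,\mathrm E\max_iW_i=3\gamma J\sqrt n+o(\sqrt n).
$$

For $c>0$, Lemma 1 and Markov's inequality now give

$$
\Pr(\mathbb G_n\ell_{\hat f_n}>c)\le\Pr(\|\hat f_n\|>\delta)+c^{-1}\mathrm E\,\mathbb G_n\ell_f\le 6\gamma J/c+o(1).
$$

Since $\gamma$ was arbitrary, this probability tends to zero. The same argument applies to $-\ell$. ∎

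### C. Proof of Proposition 1

Expanding the product gives

$$
\hat\Sigma-\mathbb P_n(ee^\top)=\mathbb P_n(\Delta\Delta^\top)-\mathbb P_n(e\Delta^\top+\Delta e^\top). \tag{6}
$$

Let $A,B\in\{Y,Z\}$. By Assumption 1, Lemma 2 can be used with $\hat f_n=\Delta_B$.

First take $\ell(o,u)=e_Au$. Since $\mathrm E[e_A\mid X]=0$, we have $P(e_A\Delta_B)=0$. Under Assumption 2, the lemma therefore gives $\mathbb P_n(e_A\Delta_B)=o_p(n^{-1/2})$.

Next take $\ell(o,u)=q(u):=\min(u^2,M^2)$, which is $2M$-Lipschitz. The lemma gives

$$
0\le\mathbb P_nq(\Delta_B)\le\|\Delta_B\|^2+o_p(n^{-1/2})=o_p(n^{-1/2}).
$$

Where $|\Delta|\le M$, every entry of $\Delta\Delta^\top$ is at most $q(\Delta_Y)+q(\Delta_Z)$ in absolute value. So $\mathbb P_n(\Delta\Delta^\top)=\Gamma_n+o_p(n^{-1/2})$, and (1) follows from (6).

Without Assumption 2, use $e-r$ in place of $e$ in the first application. It equals $e1\{|e|\le M\}-\mathrm E[e1\{|e|\le M\}\mid X]$, so it is bounded and conditionally centered. What remains of the last term in (6) is $\mathbb P_n(r\Delta^\top+\Delta r^\top)$. ∎

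### D. Proofs of Theorems 1 and 2

**Linearity.** For each entry $AB$ used by the theorem, we claim that

$$
\hat\Sigma_{AB}=\mathbb P_n(e_Ae_B)+o_p(n^{-1/2}). \tag{7}
$$

In case (a) this is Proposition 1, which also gives the converse in Theorem 1.

In case (b), the function $h=\hat e_A\hat e_B-e_Ae_B$ lies in a fixed Donsker class, which we may take to contain $0$. Cauchy–Schwarz gives $P|h|=o_p(1)$. The centered class has compact closure in $L_2(P)$, and on a compact set the $L_1$ and $L_2$ topologies agree. Hence $\|h\|=o_p(1)$, and (3) gives $\mathbb G_nh=o_p(1)$. Finally, $Ph=P(\Delta_A\Delta_B)=o_p(n^{-1/2})$, which proves (7).

The entry $YZ$ of (7) is (2). For Theorem 2, apply the delta method to $\psi(\Sigma)=\Sigma_{YZ}/\sqrt{\Sigma_{YY}\Sigma_{ZZ}}$, whose derivative is

$$
\dot\psi(H)=\frac{H_{YZ}}{\sqrt{\Sigma_{YY}\Sigma_{ZZ}}}-\Psi_3\left[\frac{H_{YY}}{2\Sigma_{YY}}+\frac{H_{ZZ}}{2\Sigma_{ZZ}}\right].
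$$

Since $\dot\psi(\Sigma)=0$, the influence function is $\dot\psi(ee^\top-\Sigma)=D^{(3)}$. The central limit theorem gives both normal limits, and with them $\sqrt n$-consistency.

**Efficiency.** Let $dP_t=(1+ts)\,dP$, with $s$ bounded and $Ps=0$, and keep $e$ defined under $P$. Under $P_t$, the regression function moves by

$$
d_t(X)=\mathrm E_{P_t}[e\mid X]=\frac{t\,\mathrm E[es\mid X]}{1+t\,\mathrm E[s\mid X]},
$$

so $P_t|d_t|^2=O(t^2)$. Consequently

$$
\Sigma(P_t)=P_t(ee^\top)-P_t(d_td_t^\top)=\Sigma+t\,P\big[(ee^\top-\Sigma)s\big]+O(t^2).
$$

By the chain rule, $\Psi_j(P_t)$ has derivative $P(D^{(j)}s)$ at $t=0$, for $j=1,3$. Each $D^{(j)}$ lies in $L_2^0(P)$, the closure of the set of scores, so it is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and attains the efficiency bound (van der Vaart, 2000, Lemma 25.23). ∎
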